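\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{stmaryrd}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\vb}{{\bf b}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vr}{{\bf r}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
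\newcommand{\U}{\mathcal U}
\newcommand{\EE}{\mathbb E}
\newcommand{\bq}{\llbracket q\rrbracket}
\newcommand{\wt}{{\rm wt}}
\newcommand{\capa}{{\rm cap}}
\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}

\begin{document}

\title{Rates of DNA Sequence Profiles\\ under $\ell$-Gram Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Chrisnata, Ezerman, and Kiah asked for the number of profile vectors of $q$-ary words of length $n$
whose $\ell$-grams lie in a prescribed set.
We show that the rate is the value of a concave program, the maximum entropy of a truncated stationary distribution,
up to a vanishing error and a slowly growing factor in $n$.
This holds whenever the constraint graph is strongly connected, with diameter subexponential in $\ell$ and small compared to $n$.
We then solve the case where the GC-content of each $\ell$-gram lies in a band of fixed positive width
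and $n=q^{(\beta+o(1))\ell}$.
For all $\beta>0$ but one critical value, we determine the optimal rate as the limit of finite concave programs,
also when a constant fraction of the reads is lost adversarially.
The errorless rate has three phases: it first equals the Shannon capacity, then strictly decreases, and then jumps to zero.
For the narrowest balanced band, its first value is given by Lieb's square ice constant.
For the errorless channel, we approach the optimal rate with encoding and decoding algorithms that run in $O(n\ell)$ time.
\end{abstract}

\section{Introduction}

Synthetic DNA can hold digital data at very high density \cite{Church,Goldman},
but a short-read sequencer does not return a stored strand in one piece.
It reports substrings of some length $\ell$, in no particular order.
In the model of Kiah, Puleo, and Milenkovic \cite{KPM}, the reader of a word of length $n$ sees only its {\em profile vector},
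which lists how often each word of length $\ell$, or {\em $\ell$-gram}, occurs.

The model has a second ingredient.
Fragments with too many or too few of the bases {\tt G} and {\tt C} are amplified and sequenced unreliably,
and certain patterns are hard to synthesize.
All $\ell$-grams of a codeword are therefore required to lie in a set $S$.
The main example in \cite{KPM} is the set of $\ell$-grams whose GC-content lies in a given interval.
The amount of data that a strand can hold is then the logarithm of the number of profile vectors of such constrained words.

For fixed $\ell$ this number is polynomial in $n$ \cite{JKS,KPM}, and the rate is zero.
Chang, Chrisnata, Ezerman, and Kiah \cite{CCEK} let $\ell$ grow.
Without constraints, they proved that the rate tends to one when $\ell\le n\le q^{\ell/2-1}$ and to zero when $n\ge q^{(1+\epsilon)\ell}$.
They closed with two problems: to fill the gap between these ranges, and to count profile vectors under $\ell$-gram constraints.
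On the exponential scale, the first problem was settled by the codes of Gabrys and Milenkovic \cite{GM}
and of Elishco {\em et al.} \cite{EGYM}, which have rate tending to one for $n\le q^{(1-\epsilon)\ell}$.
Unconstrained codes for missing reads were studied in \cite{GM,MY,YBMY,RVS}.

Much less is known about the second problem.
The closest result is again in \cite{EGYM}: for a {\em fixed} constraint of Shannon capacity $\gamma$,
repeat-free words attain the rate $\gamma$ when $n\le q^{(1-\epsilon)\gamma\ell/2}$.
This does not cover the GC-content constraint, whose window grows with the read length.
For given window lengths, the Shannon capacity of the balanced case was studied by Gabrys {\em et al.} \cite{GKVYZ}.

This paper answers the second problem at the level of rates.
We first give a formula for all constraints whose graph is strongly connected with moderate diameter.
It is Shannon's maximum entropy formula, except that probabilities are truncated at about $1/n$.
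For a fixed irreducible constraint, it shows that the rate falls from $\gamma$ to zero when $n$ has order $q^{\gamma\ell}$.

For GC-content in a band of fixed width, we find that no such single threshold exists.
For instance, let $q=4$, require every $\ell$-gram to have GC-content $\floor{\ell/2}$ or $\floor{\ell/2}+1$,
and let $n=\floor{4^{\beta\ell}}$ with $\ell\to\infty$. For $0<\beta\le 0.811$ the rate tends to
\[
\log_4\left(2\cdot(4/3)^{3/2}\right)=0.8112\ldots,
\]
where $(4/3)^{3/2}$ is the square ice constant of Lieb \cite{Lieb}.
At some point before $\beta=0.982$ the rate starts to fall, although the allowed $\ell$-grams still outnumber the reads exponentially.
It approaches a value between $0.75$ and $0.793$ as $\beta$ increases to one, and it is zero for $\beta>1$.
We characterize this curve for every alphabet, density, and band width, attain it with efficient algorithms,
and show that the loss of a fraction $\delta$ of the reads multiplies it by exactly $1-\delta$.

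\section{Preliminaries and Main Results}

We follow the notation of \cite{CCEK}. Thus $\bq=\{0,1,\ldots,q-1\}$ with $q\ge2$, and $\vx[i,j]=x_ix_{i+1}\cdots x_j$.
The number of occurrences of $\vz\in\bq^\ell$ in $\vx$ is $p(\vx,\vz)$.
These numbers form the profile vector $\vp(\vx,\ell)$, whose support is $\F(\vx,\ell)$.
Logarithms and entropies are to base $q$ unless another base is shown.

Let $\ell\ge2$ and let $S\subseteq\bq^\ell$ be nonempty. We call $\vx$ an {\em $S$-word} if $\F(\vx,\ell)\subseteq S$.
The {\em restricted de Bruijn graph} $\G(S)$ has an arc from $\vz^-\triangleq\vz[1,\ell-1]$ to $\vz[2,\ell]$ for each $\vz\in S$,
and has no isolated vertices. The $S$-words of length $n$ are its walks with $n-\ell+1$ arcs.
Let $P(n;S)$ be the number of their profile vectors, and let $R(n;S)=\frac1n\log P(n;S)$.

A code {\em corrects $e$ coverage errors} if no vector arises from the profile vectors of two different codewords
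by removing at most $e$ $\ell$-grams from each.
Let $P(n,e;S)$ be the largest size of such a code made of $S$-words of length $n$. Then $P(n,0;S)=P(n;S)$.

\begin{exa}
Let $q=2$, $\ell=3$, and $S=\{0,1\}^3\setminus\{000,111\}$. There are $16$ $S$-words of length five.
The words $00100$, $01001$, and $10010$ share a profile vector, and so do their complements.
There are no other coincidences, so $P(5;S)=12$.
\end{exa}

For a nonnegative function $f$ on $\bq^\ell$ and $\vv\in\bq^{\ell-1}$, put
\[
f(\vv)=\sum_{\vz^-=\vv}f(\vz),\qquad
\HH_\vv(f)=\sum_{\vz^-=\vv}f(\vz)\log\frac{f(\vv)}{f(\vz)},\qquad
\HH(f)=\sum_\vv\HH_\vv(f).
\]
Each $\HH_\vv$ is concave, homogeneous of degree one, and nondecreasing in every coordinate, and $0\le\HH_\vv(f)\le f(\vv)$.
Let $\M(S)$ be the set of {\em stationary} distributions on $S$,
that is, those under which the prefix and the suffix of length $\ell-1$ have the same law.
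Each $\mu\in\M(S)$ defines a stationary Markov chain on $\G(S)$ with entropy rate $\HH(\mu)$.
Since conditioning reduces entropy,
\begin{equation}\label{eq:support}
\HH(\mu)\le H(\mu)/\ell\le(\log|{\rm supp}\,\mu|)/\ell .
\end{equation}

\begin{defn}
For $N\ge1$, the {\em truncated capacity} of $S$ is
\[
\Psi_S(N)\triangleq\max_{\mu\in\M(S)}\HH\big(\min\{\mu,1/N\}\big),
\]
where the minimum is taken coordinatewise.
\end{defn}

This is a concave maximization over a polytope.
Its value at $N=1$ is the Shannon capacity $\capa(S)$, the logarithm of the spectral radius of $\G(S)$ \cite{Parry}. Clearly,
\begin{equation}\label{eq:trivial}
\Psi_S(N)\le\min\{\capa(S),\,|S|/N\}.
\end{equation}

\begin{thm}[General constraints]\label{thm:general}
There is a constant $c$, depending only on $q$, with the following property.
Suppose that $\G(S)$ is strongly connected, and let $\Delta\ge\ell$ be an integer upper bound on its diameter.
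Then, for all integers $K\ge2$ and $n\ge K^2\Delta$,
\begin{equation}\label{eq:general}
\Psi_S(K^2n)-c\left(\frac{\log K}{K}+\frac{\log(K\Delta)}{\ell}\right)
\le R(n;S)\le\Psi_S(n/K)+c\,\frac{\log K}{K}.
\end{equation}
\end{thm}

If $\Delta=q^{o(\ell)}$ and $n/\Delta\to\infty$, the error terms vanish when $K$ tends to infinity slowly.

We turn to GC-content. Fix $1\le q_1<q$ and let $q_0=q-q_1$.
The symbols $1,\ldots,q_1$ have weight one, the others have weight zero, and $\wt(\vz)$ is the total weight of $\vz$.
DNA corresponds to $q_0=q_1=2$. Let
\[
S(\ell;w_1,w_2)=\{\vz\in\bq^\ell: w_1\le\wt(\vz)\le w_2\},\qquad
h(\rho)=\rho\log\frac{q_1}{\rho}+(1-\rho)\log\frac{q_0}{1-\rho}.
\]
So $h(\rho)$ is the largest entropy of a symbol with mean weight $\rho$.
Fix a density $0<a<1$ and an integer width $d\ge1$, and set $\beta_1=h(a)$.

\begin{defn}\label{def:F}
Words $\vu,\vv\in\bq^m$ are {\em compatible} if $|\wt(\vu[i,j])-\wt(\vv[i,j])|\le d$ for all $i\le j$.
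A pair $(X,Y)$ of random words in $\bq^m$ is {\em admissible} if $X$ and $Y$ are always compatible and have the same law.
For $0\le\beta\le\beta_1$, let
\begin{equation}\label{eq:Fm}
F_m(\beta)=\frac1m\max\big\{H(Y|X): (X,Y)\mbox{ admissible},\ \EE\,\wt(X)=am,\ H(X)\ge\beta m\big\},
\end{equation}
and let $F(\beta)=\inf_m F_m(\beta)$.
\end{defn}

The program \eqref{eq:Fm} is feasible, as we may take $X=Y$ with independent symbols.
Both $H(Y|X)$ and $H(X)$ are concave in the joint law.
Hence $F_m$ and $F$ are concave and nonincreasing, with values in $[0,1]$.

\begin{thm}[GC-content constraints]\label{thm:gc}
Fix $q,q_1,a,d$ as above. Let $\ell\to\infty$ and $S=S(\ell;w,w+d)$, where $w/\ell\to a$.
Suppose that $n/\ell^2\to\infty$, $(\log n)/\ell\to\beta\in[0,\infty)$, and $e/n\to\delta\in[0,1)$.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:gc}
\frac1n\log P(n,e;S)\longrightarrow
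\begin{cases}(1-\delta)F(\beta),&\mbox{if }\beta<\beta_1,\\ 0,&\mbox{if }\beta>\beta_1.\end{cases}
\end{equation}
Moreover, $\capa(S)\to F(0)$, and $F_m(\beta)-F(\beta)=O((\log m)/m)$ for each fixed $\beta<\beta_1$.
\item Let $\beta<\beta_1$ and $\epsilon>0$. For large $\ell$, there is a code of $S$-words of length $n$ with rate at least $F(\beta)-\epsilon$,
a deterministic encoder, and a deterministic decoder that recovers the message from the set $\F(\vx,\ell)$.
Both run in $O(n\ell)$ time, where the constant depends on $\epsilon$, $\beta$, and the fixed parameters.
\end{enumerate}
\end{thm}

\begin{thm}[Three phases]\label{thm:shape}
Fix $q,q_1,a,d$ as above, and write $F(\beta_1^-)=\lim_{\beta\uparrow\beta_1}F(\beta)$.
\begin{enumerate}[(i)]
\item There is a $\beta_0$ with $F(0)\le\beta_0<\beta_1$ such that $F$ is constant on $[0,\beta_0]$
and strictly decreasing on $[\beta_0,\beta_1)$. Furthermore, $F(\beta_1^-)>0$.
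\item $F(0)>\beta_1+2\log\cos\frac{\pi}{2d+4}$.
\item If $q_0=q_1$, $a=1/2$, and $d=1$, then $\beta_1=1$,
\[
F(0)=\log\left(\frac q2\left(\frac43\right)^{3/2}\right),\quad\mbox{and}\quad
\log\frac{q}{\sqrt2}\le F(\beta)\le\log\frac{3q^2}{4}-\beta\quad\mbox{for }0\le\beta\le1 .
\]
\end{enumerate}
\end{thm}

Theorem \ref{thm:general} is proved in Section \ref{sec:general}.
The upper and lower bounds of Theorem \ref{thm:gc} are proved in Sections \ref{sec:upper} and \ref{sec:codes},
and Theorem \ref{thm:shape} in Section \ref{sec:shape}.

\begin{rem}\hfill
\begin{enumerate}[(i)]
\item The numbers in the introduction are Theorem \ref{thm:shape} with $q=4$.
\item Definition \ref{def:F} comes from writing a word in rows of length $\ell$, so that the constraint becomes a relation between adjacent rows.
This reverses the screw construction of Kramers and Wannier \cite{KW}.
Maximizing $H(Y|X)$ under equal marginals is familiar from write-efficient memories \cite{AZ}.
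The effect of unordered reads is the extra condition $H(X)\ge\beta m$.
\item A code corrects $e$ coverage errors exactly when its profile vectors are at $L_1$-distance more than $2e$ from each other.
So \eqref{eq:gc} also holds when the $e$ errors are any mixture of lost and spurious reads.
\end{enumerate}
\end{rem}

The middle phase is absent for fixed constraints and for wide bands. The next corollary is proved in Section \ref{sec:shape}.

\begin{cor}[Single thresholds]\label{cor:single} Let $\ell\to\infty$.
\begin{enumerate}[(i)]
\item Fix $S_0\subseteq\bq^{\ell_0}$ with $\G(S_0)$ strongly connected and $\gamma=\capa(S_0)>0$.
Let $S$ be the set of $S_0$-words of length $\ell$, and let $n/\ell\to\infty$.
Then $R(n;S)\to\gamma$ if $n/q^{\gamma\ell}\to0$, and $R(n;S)\to0$ if $n/q^{\gamma\ell}\to\infty$.
\item Let $S=S(\ell;w_1,w_2)$, where $w_2-w_1\to\infty$ and $w_i/\ell\to a_i\in(0,1)$. Let $\gamma$ be the maximum of $h$ on $[a_1,a_2]$.
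Suppose that $n/\ell^2\to\infty$ and $(\log n)/\ell\to\beta$.
Then $R(n;S)\to\gamma$ if $\beta<\gamma$, and $R(n;S)\to0$ if $\beta>\gamma$.
\end{enumerate}
\end{cor}

We use standard facts on entropy and types \cite[Chapters 2 and 3]{CK}.
In particular, {\em Gibbs' inequality} states that $H(Z)\le-\EE\log Q(Z)$ whenever $Q\ge0$ and $\sum_zQ(z)\le1$.

\section{Enumeration of Constrained Profile Vectors}\label{sec:general}

A profile vector records how a walk leaves a vertex that it visits once.
At a vertex visited many times, it keeps only a few counts, and these carry little information per visit.
Both bounds in \eqref{eq:general} make this precise. In this section, implied constants depend only on $q$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:general}]
Choose one $S$-word for each profile vector, and let $\vx$ be uniform among the chosen words.
Close the walk of $\vx$ by adding at most $\Delta$ arcs, and let $f(\vz)$ be the expected number of times that the closed walk uses $\vz$.
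Then $n'\triangleq\sum_\vz f(\vz)\le n+\Delta$ and $\mu\triangleq f/n'\in\M(S)$.
Call a vertex $\vv$ {\em heavy} if $\mu(\vv)>K/n$, and {\em light} otherwise.
At most $k=\floor{qn/K}$ arcs leave heavy vertices.

Cut the walk of $\vx$, without the added arcs, just before every arc that leaves a heavy vertex.
The first piece may be empty. Call a piece {\em inner} if it is neither first nor last.
An inner piece ends as soon as it arrives at a heavy vertex. Let $U$ record
\begin{itemize}
\item the initial vertex and the length of the first piece;
\item the first arc and the length of the last piece, if there is more than one piece;
\item for each arc leaving a heavy vertex, the number of inner pieces that begin with it.
\end{itemize}
Since $n\ge K^2\ell$,
\[
H(U)\le\log\left(q^{2\ell}(n+1)^2\binom{n+k}{k}\right)=O\left(\frac{n\log K}{K}\right).
\]
Let $W$ list the first piece, the last piece, and the inner pieces sorted by their first arcs, with ties in order of occurrence.
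Then $W$ determines the profile vector, and hence $\vx$.

Given $U$, generate a random list as follows. Start each piece as $U$ prescribes, and continue it with the transition probabilities
$f(\vz)/f(\vz^-)$. Stop the first and last pieces at their prescribed lengths, and stop an inner piece when it arrives at a heavy vertex.
This produces the list of $\vx$ with probability $\prod(f(\vz)/f(\vz^-))^{p(\vx,\vz)}$,
where the product is over the arcs that leave light vertices.
By Gibbs' inequality and $\EE\,p(\vx,\vz)\le f(\vz)$,
\[
H(W|U)\le\sum_{\vv\ \rm light}\HH_\vv(f)=n'\sum_{\vv\ \rm light}\HH_\vv(\min\{\mu,K/n\})\le n'\,\Psi_S(n/K).
\]
The bound follows, since $\log P(n;S)\le H(U)+H(W|U)$, $n'\le n+n/K^2$, and $\Psi_S\le1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}]
Let $\mu$ attain $\Psi_S(K^2n)$. Now call $\vv$ {\em light} if $\mu(\vv)\le1/(Kn)$.
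There are at most $Kn$ other vertices, and each contributes at most $q/(K^2n)$ to $\Psi_S(K^2n)$. Therefore,
\[
H^*\triangleq\sum_{\vv\ \rm light}\HH_\vv(\mu)\ge\Psi_S(K^2n)-q/K .
\]
Put $T=K\Delta$ and $J=\floor{(n-\ell+1)/(T+\Delta)}\ge1$, so that $n(1-O(1/K))\le JT\le n$.
Take $J$ independent walks $W_1,\ldots,W_J$, each with $T$ arcs, from the stationary chain of $\mu$.
Let $g_j$ count the arcs of $W_j$, and let $g=\sum_jg_j$.
Join consecutive walks by shortest paths and extend the result to $n-\ell+1$ arcs, using fixed rules.
The added arcs depend only on the $2J$ endpoints, so these endpoints and the resulting profile vector determine $g$.
As the walks are independent and identically distributed,
\begin{equation}\label{eq:split}
\log P(n;S)+2J\ell\ge H(g)=I(W_1,\ldots,W_J;g)\ge J\cdot I(W_1;g).
\end{equation}

Let $Z_1,\ldots,Z_T$ be the arcs of $W_1$, and let $V_t=Z_t^-$.
The chain rule and the Markov property give $I(W_1;g)\ge\sum_tI(Z_t;g|V_t)$.
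We drop the nonnegative terms in which $V_t$ is not light, and obtain
\begin{equation}\label{eq:chain}
I(W_1;g)\ge TH^*-\sum_{t=1}^T\sum_{\vv\ \rm light}\mu(\vv)H(Z_t|g,V_t=\vv).
\end{equation}
Apply Gibbs' inequality to the last entropy, with
\[
Q(\vz)=\left(1-\frac1K\right)\frac{g(\vz)}{g(\vv)}+\frac1{qK}\qquad(\vz^-=\vv).
\]
A light vertex $\vv$ is left by one of $W_2,\ldots,W_J$ with probability at most $JT\mu(\vv)\le1/K$, independently of $W_1$.
If this happens, we use $-\log Q(Z_t)\le\log(qK)$.
Otherwise, $-\log Q(Z_t)\le\log\frac{K}{K-1}+\log\frac{g_1(V_t)}{g_1(Z_t)}$.
So the double sum in \eqref{eq:chain} is at most $\EE\,\HH(g_1)+O(T(\log K)/K)$.

Finally, read the word of $W_1$ cyclically. Its length is $T'=T+\ell-1\le2T$.
Its cyclic $\ell$-gram counts dominate $g_1$, and they equal $T'$ times a member of $\M(\bq^\ell)$ with support of size at most $T'$.
By \eqref{eq:support}, $\HH(g_1)\le(T'\log T')/\ell$.
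Substituting into \eqref{eq:chain} and \eqref{eq:split}, and using $J\ell\le n/K$, completes the proof.
\end{proof}

\section{An Upper Bound for GC-Content Constraints}\label{sec:upper}

We first check that Theorem \ref{thm:general} applies.
Connectivity of these graphs is known (see \cite{RSW,KPM}), but we also need a bound on the diameter.

\begin{lem}\label{lem:diam}
If $0\le w_1<w_2\le\ell$ and $S=S(\ell;w_1,w_2)$, then $\G(S)$ is strongly connected with diameter at most $\ell^2$.
\end{lem}

\begin{proof}
Let $\vz\ne\vz'$ be in $S$. We can replace some symbol of $\vz$ that differs from $\vz'$ by the symbol of $\vz'$, and stay in $S$.
Indeed, if the weights differ, we move the weight towards $\wt(\vz')$.
If they agree, then either some replacement preserves the weight, or replacements in both directions exist and one of them is allowed.
So there are $\vz=\vz_0,\vz_1,\ldots,\vz_k=\vz'$ in $S$, with $k\le\ell$, such that consecutive words differ in one position.
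Every $\ell$-gram of $\vz_0\vz_1\cdots\vz_k$ is a rotation of some $\vz_i$.
This gives a walk of at most $\ell^2$ arcs from the head of $\vz$ to the head of $\vz'$.
As $S$ is closed under rotation, every vertex is the head of an arc.
\end{proof}

The main difficulty is that truncation rewards a word only while its current $\ell$-gram is a rare one.
A word could try to gain by passing back and forth between rare and common $\ell$-grams.
The next lemma uses the symmetry of compatibility to bound the gain by a nonnegative term and a term that will telescope.
For a distribution $\nu$ on $\bq^m$, let $s(\nu)=H(\nu)/m$, and let $\rho(\nu)$ be its mean weight divided by $m$.

\begin{lem}\label{lem:dual}
Fix $m$ and $0\le\beta<\beta_1$. There are reals $\kappa$ and $\lambda\ge0$ such that
\[
L(\nu)\triangleq F_m(\beta)+\kappa(\rho(\nu)-a)+\lambda(\beta-s(\nu))
\]
is nonnegative for all $\nu$ and has the following property.
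If $X$ and $Y$ are always compatible and have laws $\nu$ and $\nu'$, then
\begin{equation}\label{eq:dual}
\frac1mH(Y|X)\le\frac{L(\nu)+L(\nu')}{2}+\frac{s(\nu')-s(\nu)}{2}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Phi(\rho,\sigma)$ be the value of \eqref{eq:Fm} with $(a,\beta)$ replaced by $(\rho,\sigma)$.
On the convex set $\{0\le\rho\le1,\ \sigma\le h(\rho)\}$, where $\sigma$ may be negative,
$\Phi$ is nonnegative, concave, and nonincreasing in $\sigma$.
The point $(a,\beta)$ is interior, so $\Phi$ has a supergradient $(\kappa,-\lambda)$ there, with $\lambda\ge0$.
Then $L(\nu)\ge\Phi(\rho(\nu),s(\nu))\ge0$, and $L$ is convex.

The average of the laws of $(X,Y)$ and $(Y,X)$ is admissible, with marginal $(\nu+\nu')/2$. By concavity of conditional entropy,
\[
\frac{H(Y|X)+H(X|Y)}{2m}\le L\left(\frac{\nu+\nu'}{2}\right)\le\frac{L(\nu)+L(\nu')}{2}.
\]
Now use $H(Y|X)-H(X|Y)=H(\nu')-H(\nu)$.
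\end{proof}

\begin{prop}\label{prop:upper}
Let $S=S(\ell;w,w+d)$ with $w/\ell\to a$, and let $N\ge1$ satisfy $(\log N)/\ell\to\beta\in[0,\beta_1)$.
Then $\limsup\Psi_S(N)\le F(\beta)$.
\end{prop}

\begin{proof}
Fix $m$, and take $L$ from Lemma \ref{lem:dual}. Fix an integer $b\ge1$, and put $k=bm$ and $\eta=q^{2m}\log(b+1)/k$.
We view a word of length $k$ as $b$ letters from $\bq^m$, and its {\em type} is the empirical distribution of these letters.
There are at most $q^{\eta k}$ types, and at most $q^{\eta k}$ joint types of two such words.
Below, $\ell\to\infty$ with $k$ fixed.

For a two-sided infinite word $\vx$, let $\nu_t$ be the type of $\vx[t+1,t+k]$, and set
\[
L_t=L(\nu_t),\qquad\Sigma_t=\sum_{i=0}^{\ell-1}s(\nu_{t+i}),\qquad\theta=(\beta-2\eta)\ell .
\]
Note that $\Sigma_{t+1}-\Sigma_t=s(\nu_{t+\ell})-s(\nu_t)\in[-1,1]$.

{\em Step 1: Few vertices have low score.}
Let $\U$ be the set of words $\vx[1,\ell-1]$, over all $\vx$ with $\Sigma_0<\theta+3k$.
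For such an $\vx$, some residue class modulo $k$ of indices $0\le i<\ell$ satisfies $\sum_iks(\nu_i)<\theta+3k$.
The corresponding substrings $\vx[i+1,i+k]$ number at most $\ell/k+1$, and they cover all but at most $k$ symbols of $\vx[1,\ell-1]$.
At most $q^{ks(\nu)}$ words have type $\nu$. Hence,
\[
|\U|\le k\,q^k\,q^{\eta(\ell+k)}\,q^{\theta+3k}=O\big(q^{(\beta-\eta)\ell}\big)=o(N).
\]
Let $\mu$ attain $\Psi_S(N)$. Each vertex contributes at most $q/N$, so
\begin{equation}\label{eq:step1}
\Psi_S(N)\le H^*+o(1),\quad\mbox{where }H^*\triangleq\sum_{\vv\notin\U}\HH_\vv(\mu).
\end{equation}

{\em Step 2: Passing to joint types.}
Let $\vx$ be the two-sided stationary Markov chain of $\mu$.
Write $V_i=\vx[i+1,i+\ell-1]$ and $\iota_i=\log\big(\mu(V_i)/\mu(\vx[i+1,i+\ell])\big)\ge0$.
Then $H^*=\EE[\iota_i{\bf1}\{V_i\notin\U\}]$ for every $i$. Define the indicators
\[
\chi_t={\bf1}\{\Sigma_t\ge\theta\},\qquad\chi'={\bf1}\{\Sigma_{-k}\ge\theta+k\}.
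\]
If $V_i\notin\U$, then $\Sigma_i\ge\theta+3k$. So ${\bf1}\{V_i\notin\U\}\le\chi'\le\chi_0$ for $1\le i\le k$, and
\[
kH^*\le\EE[\chi'(\iota_1+\cdots+\iota_k)].
\]
Condition on the symbols $x_j$ with $j\le\ell$. They determine $\chi'$ and $\vx[1,k]$.
The conditional mean of $\iota_1+\cdots+\iota_k$ is the entropy of $\vx[\ell+1,\ell+k]$ under this conditioning.
Let $\tau$ be the joint type of $\vx[1,k]$ and $\vx[\ell+1,\ell+k]$, and let $H_\tau$ be the value of $H(Y|X)$ when $(X,Y)$ has law $\tau$.
Given the first word and $\tau$, there are at most $q^{bH_\tau}$ choices for the second. Therefore,
\[
H^*\le\eta+\EE[\chi'H_\tau/m]\le\eta+\EE[\chi_0H_\tau/m].
\]
The marginals of $\tau$ are $\nu_0$ and $\nu_\ell$. It is supported on compatible pairs, because
\[
\wt(\vx[i+\ell,j+\ell])-\wt(\vx[i,j])=\wt(\vx[j+1,j+\ell])-\wt(\vx[i,i+\ell-1])\in[-d,d].
\]
So \eqref{eq:dual} gives
\begin{equation}\label{eq:step2}
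H^*\le\eta+\tfrac12\EE[\chi_0L_0]+\tfrac12\EE[\chi_0L_\ell]+\tfrac12\EE[\chi_0(\Sigma_1-\Sigma_0)].
\end{equation}

{\em Step 3: Averaging.}
We have $\chi_0(\Sigma_1-\Sigma_0)\le\max\{\Sigma_1,\theta\}-\max\{\Sigma_0,\theta\}$.
By stationarity, the last term of \eqref{eq:step2} is at most zero.

Next, $\sum_{i=0}^{\ell-1}\rho(\nu_{t+i})$ is the average weight of $k$ consecutive $\ell$-grams, so it lies in $[w,w+d]$. Hence
\[
\chi_t=1\quad\mbox{implies}\quad\sum_{i=0}^{\ell-1}L_{t+i}\le\ell B,\quad\mbox{where }
B\triangleq F_m(\beta)+2\lambda\eta+|\kappa|\,\frac{|w-a\ell|+d}{\ell}.
\]
Suppose that $\chi_t=1$ for some $1\le t\le\ell$, and let $t_0$ and $t_1$ be the first and last such indices. Since $L\ge0$,
\[
\sum_{t=1}^\ell\chi_tL_t\le\sum_{i=0}^{\ell-1}L_{t_0+i}\le\ell B,\qquad
\sum_{t=1}^\ell\chi_tL_{t+\ell}\le\sum_{i=1}^{\ell}L_{t_1+i}\le\ell B+\max_\nu L(\nu).
\]
The outer bounds are trivial if there is no such index.
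By stationarity, $\EE[\chi_0L_0]$ and $\EE[\chi_0L_\ell]$ are both at most $B+o(1)$.
Now \eqref{eq:step1} and \eqref{eq:step2} yield $\limsup\Psi_S(N)\le F_m(\beta)+(1+2\lambda)\eta$.
Let $b\to\infty$, so that $\eta\to0$, and take the infimum over $m$.
\end{proof}

In a code that corrects $e$ coverage errors, the prefixes of length $n-e$ have distinct profile vectors. So $P(n,e;S)\le P(n-e;S)$.
Under the hypotheses of Theorem \ref{thm:gc}, apply Theorem \ref{thm:general} with length $n-e$ and $\Delta=\ell^2$.
Let $\ell\to\infty$ and then $K\to\infty$. For $\beta<\beta_1$, Proposition \ref{prop:upper} gives
\begin{equation}\label{eq:converse}
\limsup\frac1n\log P(n,e;S)\le(1-\delta)F(\beta).
\end{equation}
For $\beta>\beta_1$, the limit is zero by \eqref{eq:trivial}, since $|S|=q^{(\beta_1+o(1))\ell}$.

\section{Distinct Profile Vectors from Trails with Short Addresses}\label{sec:codes}

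The addressable codes of \cite{CCEK} cut a word into rows of length $\ell$ and give each row its own address.
This costs about $\log(n/\ell)$ symbols per row, which is a constant fraction of the row when $\beta>0$.
We instead write the data along a trail, that is, a walk with no repeated arc, in an Eulerian graph.
Each row can then be confused with only $O(\ell)$ others, and addresses of length $O(\log\ell)$ suffice.

\subsection{Blocks}

For words of equal length, write $\vu\preceq\vv$ if $\wt(\vu)=\wt(\vv)$ and $0\le\wt(\vv[1,j])-\wt(\vu[1,j])\le d$ for all $j$.
This relation is reflexive and is preserved by concatenation. We do not need it to be transitive.

\begin{lem}\label{lem:blocks}
Let $(X,Y)$ be an admissible pair of length $m\ge2$ with $\EE\,\wt(X)=am$.
There are $M\ge m$, sets $\A,\B\subseteq\bq^M$, and a connected $D$-regular bipartite graph $\Gamma$ on disjoint copies of $\A$ and $\B$,
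with the following properties.
\begin{enumerate}[(B1)]
\item All words of $\A\cup\B$ end in $1$ and have the same weight $W$, and $W/M=a+O(1/m)$.
\item If $\vu\in\A$ and $\vv\in\B$ are adjacent, then $\vu\preceq\vv$.
\item $\frac1M\log|\A|\ge\frac1mH(X)-O(\frac{\log m}{m})$ and $\frac1M\log D\ge\frac1mH(Y|X)-O(\frac1m)$.
\end{enumerate}
The implied constants depend only on $q$ and $d$.
\end{lem}

\begin{proof}
The numbers $s_j=\wt(Y[1,j])-\wt(X[1,j])$, for $0\le j\le m$, differ pairwise by at most $d$.
So $z=-\min_js_j$ and $z'=z+s_m$ lie in $[0,d]$, and the words
\[
X'=0^d\,X\,1^d,\qquad Y'=1^z0^{d-z}\,Y\,0^{z'}1^{d-z'}
\]
of length $m'=m+2d$ satisfy $X'\preceq Y'$. Let $G$ be their common weight.
Both $H(X'|G)$ and $H(Y'|G)$ are at least $H(X)-\log(m+1)$.
Since $H(X|Y)=H(Y|X)$, both $H(Y'|X')$ and $H(X'|Y')$ are at least $H(Y|X)-2\log(d+1)$.
Perturb the law of $(X',Y')$ so that it is rational and its support consists of all pairs $\vu\preceq\vv$ of length $m'$.
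By continuity, we can do so while changing $\EE\,G$ and these four entropies by at most one.

Let $k$ be a large multiple of the common denominator, and fix weights $g_1,\ldots,g_k$ whose empirical distribution is the law of $G$.
Let $\A_0$ consist of the concatenations $\vu_1\cdots\vu_k$ with $\wt(\vu_i)=g_i$ whose type is the law of $X'$.
Define $\B_0$ in the same way from $Y'$. Join two words if their joint type is the law of $(X',Y')$.
The resulting graph $\Gamma_0$ has constant degrees $D_1$ on $\A_0$ and $D_2$ on $\B_0$.
As $k\to\infty$, the logarithms of $|\A_0|,|\B_0|,D_1,D_2$, divided by $k$, tend to the four entropies above.

We claim that $\Gamma_0$ is connected. Let $\vu_1\cdots\vu_k\in\A_0$, with $\vu_i\preceq\vu_j$ and $\vu_i\ne\vu_j$.
The pairs $(\vu_i,\vu_j)$ and $(\vu_j,\vu_j)$ are in the support, so this word has a neighbor with $\vu_j$ in both places $i$ and $j$.
Exchanging $\vu_i$ and $\vu_j$ gives another word adjacent to that neighbor.
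Now, every word of length $m'$ occurs among $\vu_1,\ldots,\vu_k$.
Any two words of equal weight are linked by a chain in which consecutive words are related by $\preceq$ in some order:
exchange adjacent symbols, or replace a symbol by another of the same weight.
The transpositions along the edges of a connected graph generate the symmetric group.
So the exchanges above produce every rearrangement of the $\vu_i$ that preserves their weights, and the claim follows.

It remains to equalize the degrees. Let $\vu^R$ denote the reversal of $\vu$, and note that $\vu\preceq\vv$ implies $\vv^R\preceq\vu^R$. Put
\[
\A=\{\vu\,\vy^R\,1:\vu\in\A_0,\ \vy\in\B_0\},\qquad\B=\{\vv\,\vx^R\,1:\vv\in\B_0,\ \vx\in\A_0\}.
\]
Join $\vu\,\vy^R\,1$ to $\vv\,\vx^R\,1$ when $(\vu,\vv)$ and $(\vx,\vy)$ are edges of $\Gamma_0$.
This graph is regular of degree $D=D_1D_2$.
It is connected, because two vertices on the same side of $\Gamma_0$ are joined by walks of every large even length.
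With $M=2km'+1$ and $k$ large, (B1)--(B3) hold.
\end{proof}

\begin{exa}
Let $d=1$. The words $X=10$ and $Y=01$ are compatible, but $X\not\preceq Y$.
Here $z=z'=1$, so $X'=0101$ and $Y'=1010$. Their prefix weights differ by $1,0,1,0$, and $X'\preceq Y'$.
\end{exa}

For the rest of the section, assume the hypotheses of Theorem \ref{thm:gc} with $\beta<\beta_1$.
Constants may depend on $q,q_1,a,d,\beta$.
Choose large constants $\alpha_1$ and then $\alpha_2$, and fix a large $m$.
Apply Lemma \ref{lem:blocks} to a pair that attains $F_m(\beta')$, where $\beta'=\beta+\alpha_2(\log m)/m<\beta_1$. Put
\[
r=\floor{(1-\alpha_1/m)\ell/M},\qquad J=\floor{n/\ell}.
\]
By concavity, $F_m(\beta')\ge F_m(\beta)-(\beta'-\beta)/(\beta_1-\beta)$. So (B3) gives, for large $\ell$,
\begin{equation}\label{eq:param}
|\A|^r\ge n\qquad\mbox{and}\qquad\frac{\log D}{M}\ge F_m(\beta)-O\left(\frac{\log m}{m}\right).
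\end{equation}
The graph $\Gamma$ stays fixed as $\ell\to\infty$.

\subsection{Encoding}

We produce blocks $\vb_{j,i}$ for rows $0\le j\le J$ and columns $1\le i\le r$.
They lie in $\A$ for even $j$ and in $\B$ for odd $j$, and $\vb_{j,i}$ is adjacent to $\vb_{j-1,i}$ in $\Gamma$.
All blocks of row $0$ equal a fixed $\vu_0\in\A$.
The others are chosen row by row, and the choice of $\vb_{j,i}$ is called {\em step} $(j,i)$. The {\em state} before this step is
\[
(j\bmod2,\ i;\ \vb_{j,1},\ldots,\vb_{j,i-1},\vb_{j-1,i},\ldots,\vb_{j-1,r}).
\]
The $2r|\A|^r$ possible states are the vertices of a digraph whose arcs are the possible steps.
All its indegrees and outdegrees equal $D$. Let $\sigma_0$ be the state before step $(1,1)$.

For each vertex of $\Gamma$ other than $\vu_0$, fix a neighbor that is closer to $\vu_0$. For $\vu_0$, fix any neighbor.
The {\em reserve arc} of a state replaces the current block by its fixed neighbor.
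From any state, the reserve arcs lead to $\sigma_0$.
The next lemma is the last-exit argument of van Aardenne-Ehrenfest and de Bruijn \cite{AEB}.

\begin{lem}\label{lem:trail}
Consider a trail from $\sigma_0$ that takes the reserve arc of a state only when all other arcs leaving that state have been used.
If the trail cannot be extended under this rule, then it has used every arc.
\end{lem}

\begin{proof}
As indegrees equal outdegrees, the trail is closed and has used all arcs at $\sigma_0$.
If some state has an unused outgoing arc, then its reserve arc is unused.
The head of that arc then also has an unused outgoing arc. Repeating this leads to $\sigma_0$, a contradiction.
\end{proof}

By \eqref{eq:param}, any such trail can be continued for $Jr$ steps. The message selects the trail, as in Algorithm \ref{alg:encode}.

The {\em context} of step $(j,i)$ is the state before it, with $\vb_{j-1,i}$ deleted, and with $\vb_{j-1,i+1}$ also deleted if $i<r$.
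An arc is determined by its context and at most three blocks. Since no arc is repeated, at most $q^{3M}$ steps share a context.
So each row shares a context with fewer than $C\triangleq rq^{3M}$ other rows.
For $j=1,\ldots,J$ in turn, let the {\em address} $c_j$ be the least element of $\{1,\ldots,C\}$
not given to an earlier row that shares a context with row $j$.
Then $c_1=1$, and we set $c_0=c_{J+1}=0$.
The {\em key} of step $(j,i)$ is its context together with $c_j$. By construction, different steps have different keys.

Let $s=2\lceil\log_2(C+1)\rceil$. Encode the pair $(c_j,c_{j+1})$ as a word $\tau_j\in\{01,10\}^s$, and define
\begin{equation}\label{eq:row}
\vz_j=\vf\,\vh_j\,\vb_{j,1}\cdots\vb_{j,r},\qquad\mbox{where }
\vh_j=\begin{cases}1\,\tau_j\,1^{d-1},&j\mbox{ even},\\ \tau_j\,0^d,&j\mbox{ odd}.\end{cases}
\end{equation}
Here $\vf$ is the word of the form $1\,0\cdots0\,1\cdots1$ with length $\ell-rM-2s-d$ and weight $w-s-rW$.
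Its length is $(\alpha_1/m+o(1))\ell$, and by (B1) its density of ones is $a+O(1/\alpha_1)+o(1)$.
Since $\alpha_1$ is large, $\vf$ exists, and its run of zeros and its final run of ones both have length proportional to $\ell$.
Each $\vz_j$ has length $\ell$. Its weight is $w+d$ for even $j$ and $w$ for odd $j$.

\begin{algorithm}[!t]
\caption{${\tt encode}$}\label{alg:encode}
\begin{algorithmic}
\REQUIRE A message of $\max\{0,\floor{(J-1)r(\log_2D-3)}\}$ bits, padded with zeros as needed.
\ENSURE An $S$-word $\vx$ of length $n$.
\FOR{each step $(j,i)$ with $1\le j\le J$, in order}
\STATE list the $\omega$ unused non-reserve arcs that leave the current state, in lexicographic order
\IF{$\omega=0$}
\STATE take the reserve arc
\ELSE
\STATE read the next $\floor{\log_2\omega}$ bits and take the arc with this index
\ENDIF
\ENDFOR
\STATE compute the addresses $c_j$ and the rows $\vz_j$ of \eqref{eq:row}
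\RETURN the first $n$ symbols of $\vz_0\vz_1\cdots\vz_J$
\end{algorithmic}
\end{algorithm}

Apart from the initial $\ell$-gram $\vz_0$, every $\ell$-gram of a codeword has the form
\[
\vr(j,t)=\vz_{j-1}[t+1,\ell]\ \vz_j[1,t],\qquad1\le j\le J,\ 1\le t\le\ell .
\]

\begin{lem}\label{lem:reads}
Each $\vr(j,t)$ lies in $S$, and $t$ can be computed from $\vr(j,t)$ alone.
\end{lem}

\begin{proof}
Take two adjacent rows, and let $u_t$ be the weight of the first $t$ symbols of the even row minus that of the odd row.
Along $\vf$ we have $u_t=0$.
For $\tau,\tau'\in\{01,10\}^s$, the prefixes of $1\tau$ and $\tau'0$ of length $2i$ have weights in $\{i,i+1\}$ and $\{i\}$, respectively.
Those of length $2i+1$ have weights in $\{i+1\}$ and $\{i,i+1\}$.
So along the headers $u_t$ stays in $\{0,1\}$, equals $1$ after $2s+1$ symbols, and then rises to $d$.
By (B2), it stays in $[0,d]$ along each block and returns to $d$ at the end of the block.
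The weight of $\vr(j,t)$ is $w+u_t$ for even $j$ and $w+d-u_t$ for odd $j$, so $\vr(j,t)\in S$.

The word $\vr(j,t)$ is a rotation of $\vz_j[1,t]\,\vz_{j-1}[t+1,\ell]$, which begins with $\vf$ and has a $1$ at the end of every block.
Its runs of zeros outside $\vf$ have length at most $2s+d+M=o(\ell)$.
So the longest cyclic run of zeros locates $\vf$, and this gives $t$.
\end{proof}

\subsection{Assembly and Coverage Errors}

Let $t_i=|\vf|+2s+d+iM$ be the position where block $i$ ends.
The {\em reads of step} $(j,i)$ are the $\vr(j,t)$ with $t_i\le t<t_i+M$ and $t\le\ell$.
There are $M$ of them if $i<r$, and one if $i=r$.
Such a read reveals $t$ by Lemma \ref{lem:reads}, and it contains $\vh_j$, whose weight gives the parity of $j$.
Therefore, {\em any one read of step $(j,i)$ reveals the key of the step, the block $\vb_{j,i}$, and the address $c_{j+1}$}.
The other $\ell$-grams of a codeword are recognized by $t<t_1$ or, in the case of $\vz_0$, by the address $0$.

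Let $\C$ be the image of ${\tt encode}$.

\begin{prop}\label{prop:code}
The message can be recovered from $\F(\vx,\ell)$, and $|\C|\ge\frac12(D/8)^{(J-1)r}$.
For fixed $m$, encoding and decoding take $O(n\ell)$ time.
\end{prop}

\begin{proof}
At the $k$th departure from a state, the encoder reads $\floor{\log_2\max\{D-k,1\}}$ bits.
This is nonincreasing in $k$, and its mean over $1\le k\le D$ is at least $\frac1D\log_2(D-1)!-1\ge\log_2D-3$.
So at every state, the departures made so far have read at least $\log_2D-3$ bits on average.
Hence the whole message is read during rows $1,\ldots,J-1$, and these rows appear in $\vx$ in full.

The decoder stores, under each key that it sees, the block and the next address.
It knows the blocks of row $0$ and the address $c_1$.
The key of a step depends only on earlier blocks and on the address of its row.
So the decoder can look up the blocks of rows $1,\ldots,J-1$ in order. It then replays the encoder to read off the message.

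Both algorithms parse or write $O(n)$ strings of length $O(\ell)$, and make $O(n)$ dictionary operations on such strings.
With tries, this takes $O(n\ell)$ time. Choosing an address takes a further $O(C)=O(\ell)$ time per row.
\end{proof}

\begin{prop}\label{prop:errors}
Some subcode of $\C$ of size at least $|\C|/(C^J\,2^{Jr}D^{e/M+J})$ corrects $e$ coverage errors.
\end{prop}

\begin{proof}
Say that $\vy\in\C$ is {\em close} to $\vx\in\C$ if at most $e$ of its $\ell$-grams, counted by position, lie outside $\F(\vx,\ell)$.
If $e$ coverage errors can confuse $\vx$ and $\vy$, then $\vy$ is close to $\vx$.

Fix $\vx$, and let $\vy$ be close to it.
Call a step of $\vy$ in rows $1,\ldots,J-1$ {\em matched} if one of its reads lies in $\F(\vx,\ell)$.
At most $e/M+J$ of these steps are unmatched.
A matched step writes the same block as the unique step of $\vx$ with the same key.
So the blocks of $\vy$ in these rows, and hence $\vy$, are determined by its addresses, its set of unmatched steps,
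and one of $D$ choices at each unmatched step.
Thus at most $C^J2^{Jr}D^{e/M+J}$ codewords are close to $\vx$.
Now select codewords greedily, each time discarding those close to the selected one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gc}]
The case $\beta>\beta_1$ was settled in Section \ref{sec:upper}, so let $\beta<\beta_1$.
We have $Jr/n\to(1-\alpha_1/m)/M$, $J\log(CD)=o(n)$, and $M\ge m$.
Propositions \ref{prop:code} and \ref{prop:errors} and \eqref{eq:param} give
\[
\liminf\frac{\log|\C|}{n}\ge F_m(\beta)-O\left(\frac{\log m}{m}\right),\qquad
\liminf\frac{\log P(n,e;S)}{n}\ge(1-\delta)F_m(\beta)-O\left(\frac{\log m}{m}\right).
\]
Since $F_m\ge F$ and $m$ can be arbitrarily large, this proves (ii) and, with \eqref{eq:converse}, also \eqref{eq:gc}.
Comparing the second inequality with \eqref{eq:converse} for $e=0$ bounds $F_m(\beta)-F(\beta)$.
Finally, Proposition \ref{prop:upper} with $N=1$ gives $\limsup\capa(S)\le F(0)$.
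In the other direction, $R(\ell^3;S)\to F(0)$ by \eqref{eq:gc},
while $R(\ell^3;S)\le\capa(S)+o(1)$ by \eqref{eq:trivial} and \eqref{eq:general}.
\end{proof}

\section{The Three Phases of the Rate}\label{sec:shape}

Two words $x_1\cdots x_m$ and $y_1\cdots y_m$ are compatible if and only if there are {\em carries} $z_0,\ldots,z_m\in\{0,\ldots,d\}$ with
\begin{equation}\label{eq:carry}
z_i-z_{i-1}=\wt(y_i)-\wt(x_i)\qquad\mbox{for }1\le i\le m.
\end{equation}
We build two admissible pairs from random carries. The first maximizes $H(X)$.
It is modeled on the product measures of the stochastic six-vertex model \cite{GS}.

\begin{lem}\label{lem:burke}
We have $F(\beta_1)>0$. If $q_0=q_1$ and $a=1/2$, then $F(\beta_1)\ge1-(\log2)/(d+1)$.
\end{lem}

\begin{proof}
Let $X_1,\ldots,X_m$ be independent, with $\Pr(X_i=x)$ proportional to $t^{\wt(x)}$, where $t>0$ makes the mean weight equal to $a$.
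Then $H(X)=\beta_1m$. Independently, draw $Z_0\in\{0,\ldots,d\}$ with $\Pr(Z_0=z)$ proportional to $t^{-z}$.
For $i=1,\ldots,m$, draw $(Y_i,Z_i)$ uniformly from the pairs $(y,z)\in\bq\times\{0,\ldots,d\}$ with $\wt(y)-z=\wt(X_i)-Z_{i-1}$.
This operation preserves the product law proportional to $t^{\wt(x)-z}$.
By induction, $Y_1,\ldots,Y_i,Z_i$ are independent, with the laws of $X_1,\ldots,X_i,Z_0$. So $(X,Y)$ is admissible by \eqref{eq:carry}.

Given $X$, $Z_0$, and $Y_1,\ldots,Y_{i-1}$, the symbol $Y_i$ is uniform on $\bq$ unless $(\wt(X_i),Z_{i-1})$ is $(1,0)$ or $(0,d)$.
In those cases it is uniform on $q_1$ or $q_0$ symbols, respectively.
They have a total probability $\xi<1$ that does not depend on $i$ or $m$. Hence $H(Y|X)\ge H(Y|X,Z_0)\ge(1-\xi)m$.
If $q_0=q_1$ and $a=1/2$, then $t=1$ and $\xi=1/(d+1)$, and $H(Y|X,Z_0)=(1-\xi\log2)m$.
\end{proof}

The second pair maximizes $H(X,Y)$ to first order.
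For $q=2$, $a=1/2$, and $d=1$, the quantity $E-\beta_1$ below is Pauling's estimate $\log(3/2)$ for the entropy of ice \cite{Pauling}.

\begin{lem}\label{lem:pauling}
Let $\phi=\pi/(d+2)$. There is a number $E\ge2\beta_1+2\log\cos(\phi/2)$ such that
\[
F(\beta)\le E-\beta\quad\mbox{for }0\le\beta\le\beta_1,\qquad\mbox{and}\qquad F(0)>E-\beta_1 .
\]
If $q_0=q_1$ and $a=1/2$, then $E=2+2\log\cos(\phi/2)$.
\end{lem}

\begin{proof}
Fix $t>0$. Give a pair of symbols $(x,y)$ the mass $t^{\wt(x)+\wt(y)}$, and let it move the carry as in \eqref{eq:carry}.
The total masses form a tridiagonal matrix indexed by $\{0,\ldots,d\}$, with $q_0^2+q_1^2t^2$ on the diagonal and $q_0q_1t$ next to it.
Its Perron eigenvector and eigenvalue are
\[
\psi(z)=\sin((z+1)\phi),\qquad\Lambda=q_0^2+q_1^2t^2+2q_0q_1t\cos\phi .
\]
Consider the chain that emits $(x,y)$ and moves from $z$ to $z'=z+\wt(y)-\wt(x)\in\{0,\ldots,d\}$
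with probability $t^{\wt(x)+\wt(y)}\psi(z')/(\Lambda\psi(z))$.
Start it from its stationary law, which is proportional to $\psi^2$, and let $(X,Y)$ be its first $m$ outputs.
Exchanging $x$ with $y$ and $z$ with $d-z$ preserves the chain, so $(X,Y)$ is admissible.
A symbol of $X$ has mean weight $(q_1^2t^2+q_0q_1t\cos\phi)/\Lambda$.
By continuity we can choose $t$ so that this equals $a$, and $t=1$ works when $q_0=q_1$ and $a=1/2$. Set $E=\log\Lambda-2a\log t$.

We have $\Lambda\ge(q_0+q_1t)^2\cos^2(\phi/2)$, and Gibbs' inequality gives $\log(q_0+q_1t)-a\log t\ge\beta_1$.
Both are equalities when $q_0=q_1$ and $a=1/2$. This proves the claims about the size of $E$.

Every compatible pair $(\vx,\vy)$ has probability $\Theta(t^{\wt(\vx)+\wt(\vy)}\Lambda^{-m})$, uniformly in $m$.
Hence $H(X,Y)=mE+O(1)$. By Gibbs' inequality, every pair that is feasible in \eqref{eq:Fm} has joint entropy at most $mE+O(1)$.
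So $F_m(\beta)\le E-\beta+O(1/m)$, and $F(\beta)\le E-\beta$.

If $\wt(X)=0$, then $\wt(Y)\le d$. Therefore $\Pr(\wt(X)=0)=O(m^d(q_0^2/\Lambda)^m)$.
On the other hand, $1-a=(q_0^2+q_0q_1t\cos\phi)/\Lambda>q_0^2/\Lambda$.
So the symbols of the stationary process $X$ are not independent, and its entropy rate $\bar h$ is less than $H(X_1)\le\beta_1$.
By Theorem \ref{thm:gc}(i), $F(0)=\lim F_m(0)\ge E-\bar h>E-\beta_1$.
\end{proof}

The exact value in Theorem \ref{thm:shape}(iii) comes from the following result.

\begin{thm}[Lieb \cite{Lieb}; see also \cite{Gangloff}]\label{thm:lieb}
Let $I(m,k)$ be the number of ways to orient the edges incident with an $m\times k$ rectangle of vertices of the square lattice
so that each of these vertices has indegree two. Then $I(m,k)^{1/(mk)}\to(4/3)^{3/2}$ as $m,k\to\infty$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Let $\beta_0=\sup\{\beta:F(\beta)=F(0)\}$.
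Admissible pairs satisfy $H(X)=H(Y)\ge H(Y|X)$, so $F_m(\beta)=F_m(0)$ for $\beta\le F_m(0)$. Hence $\beta_0\ge F(0)$.
By Lemma \ref{lem:pauling}, $\beta_0\le E-F(0)<\beta_1$.
As $F$ is concave and nonincreasing, it is constant on $[0,\beta_0]$ and strictly decreasing afterwards.
Together with Lemma \ref{lem:burke}, this proves (i).
Part (ii) and the two inequalities in (iii) follow from Lemmas \ref{lem:burke} and \ref{lem:pauling}.

It remains to find $F(0)$ when $q_0=q_1$, $a=1/2$, and $d=1$.
A permutation of $\bq$ that exchanges the two weights preserves compatibility.
Averaging a law with its image shows that the condition $\EE\,\wt(X)=m/2$ can be dropped from the definition of $F_m(0)$.
So $mF_m(0)$ is the maximum entropy of a stationary Markov chain on the compatibility graph on $\bq^m$.
By \cite{Parry}, it equals $\lim_k\frac1k\log N_k$, where $N_k$ counts the walks with $k$ steps in this graph.

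We have $N_k=(q/2)^{m(k+1)}N_k'$, where $N_k'$ counts the binary $(k+1)\times m$ arrays whose consecutive rows are compatible.
Write such an array on the vertical edges of the lattice, from bottom to top, and write the carries on the horizontal edges.
Direct the edges labeled $1$ down or to the right, and the others up or to the left.
Then \eqref{eq:carry} says exactly that each vertex has indegree two.
Two compatible rows admit one or two sequences of carries, so $N_k'\le I(m,k)\le2^kN_k'$.
Theorem \ref{thm:lieb} now gives $F(0)=\lim F_m(0)=\log(q/2)+\frac32\log(4/3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
(i) The graph $\G(S)$ is strongly connected with diameter $O(\ell)$, and $\capa(S)=\gamma$.
The maximum entropy chain on $\G(S_0)$ gives each word of $S$ probability $\Theta(q^{-\gamma\ell})$ \cite{Parry}.
So $|S|=\Theta(q^{\gamma\ell})$, and $\Psi_S(N)=\gamma$ for large $\ell$ if $N=o(q^{\gamma\ell})$.
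Apply \eqref{eq:trivial} and Theorem \ref{thm:general}, letting $\ell\to\infty$ and then $K\to\infty$.

(ii) Since $|S|=q^{(\gamma+o(1))\ell}$, both upper bounds follow from \eqref{eq:support}--\eqref{eq:general} and Lemma \ref{lem:diam}.
Let $\beta<\gamma$, and let $a\in[a_1,a_2]$ satisfy $h(a)=\gamma$.
For every fixed $d$ and large $\ell$, the set $S$ contains some $S(\ell;w,w+d)$ with $w/\ell\to a$.
By Theorem \ref{thm:shape}(i) and (ii), the corresponding function satisfies $F(\beta)=F(0)>\gamma+2\log\cos\frac{\pi}{2d+4}$ once $d$ is large.
Apply Theorem \ref{thm:gc} and let $d\to\infty$.
\end{proof}

\section{Conclusion}

For strongly connected constraints of moderate diameter, the rate of profile vectors is governed by the truncated capacity.
For GC-content in a band of fixed width, this led to the optimal rate $(1-\delta)F(\beta)$ below the critical exponent $\beta_1$,
and to efficient codes that approach it when no reads are lost.
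It also revealed a range of word lengths in which unordered reads cost a positive part of the Shannon capacity, but not all of it.

Three points remain open. Theorem \ref{thm:gc} does not cover $\beta=\beta_1$.
We have no closed form for $\beta_0$, or for $F$ on $(\beta_0,\beta_1)$, even when $d=1$.
Finally, the codes of Proposition \ref{prop:errors} are obtained greedily,
and it would be useful to attain $(1-\delta)F(\beta)$ with efficient algorithms for $\delta>0$.

\begin{thebibliography}{99}

\bibitem{Church} G.~M. Church, Y.~Gao, and S.~Kosuri, ``Next-generation digital information storage in DNA,''
\emph{Science}, vol.~337, p.~1628, 2012.

\bibitem{Goldman} N.~Goldman \emph{et al.}, ``Towards practical, high-capacity, low-maintenance information storage in synthesized DNA,''
\emph{Nature}, vol.~494, pp.~77--80, 2013.

\bibitem{KPM} H.~M. Kiah, G.~J. Puleo, and O.~Milenkovic, ``Codes for DNA sequence profiles,''
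\emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1502.00517.

\bibitem{JKS} P.~Jacquet, C.~Knessl, and W.~Szpankowski, ``Counting Markov types, balanced matrices, and Eulerian graphs,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{CCEK} Z.~Chang, J.~Chrisnata, M.~F. Ezerman, and H.~M. Kiah,
``Rates of DNA sequence profiles for practical values of read lengths,'' arXiv:1607.02279, 2016.

\bibitem{GM} R.~Gabrys and O.~Milenkovic, ``Unique reconstruction of coded strings from multiset substring spectra,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{EGYM} O.~Elishco, R.~Gabrys, E.~Yaakobi, and M.~M\'edard, ``Repeat-free codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~67, 2021. arXiv:1909.05694.

\bibitem{MY} S.~Marcovich and E.~Yaakobi, ``Reconstruction of strings from their substrings spectrum,''
\emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{YBMY} Y.~Yehezkeally, D.~Bar-Lev, S.~Marcovich, and E.~Yaakobi, ``Generalized unique reconstruction from substrings,''
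\emph{IEEE Trans. Inf. Theory}, vol.~69, 2023. arXiv:2210.04471.

\bibitem{RVS} A.~N. Ravi, A.~Vahid, and I.~Shomorony, ``Coded shotgun sequencing,''
\emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, 2022. arXiv:2110.02868.

\bibitem{GKVYZ} R.~Gabrys, H.~M. Kiah, A.~Vardy, E.~Yaakobi, and Y.~Zhang, ``Locally balanced constraints,''
in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.

\bibitem{Lieb} E.~H. Lieb, ``Residual entropy of square ice,'' \emph{Phys. Rev.}, vol.~162, pp.~162--172, 1967.

\bibitem{Parry} W.~Parry, ``Intrinsic Markov chains,'' \emph{Trans. Amer. Math. Soc.}, vol.~112, pp.~55--66, 1964.

\bibitem{KW} H.~A. Kramers and G.~H. Wannier, ``Statistics of the two-dimensional ferromagnet. Part I,''
\emph{Phys. Rev.}, vol.~60, pp.~252--262, 1941.

\bibitem{AZ} R.~Ahlswede and Z.~Zhang, ``Coding for write-efficient memory,'' \emph{Inform. and Comput.}, vol.~83, pp.~80--97, 1989.

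\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems},
2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{RSW} F.~Ruskey, J.~Sawada, and A.~Williams, ``De Bruijn sequences for fixed-weight binary strings,''
\emph{SIAM J. Discrete Math.}, vol.~26, pp.~605--617, 2012.

\bibitem{AEB} T.~van Aardenne-Ehrenfest and N.~G. de~Bruijn, ``Circuits and trees in oriented linear graphs,''
\emph{Simon Stevin}, vol.~28, pp.~203--217, 1951.

\bibitem{GS} L.-H. Gwa and H.~Spohn, ``Six-vertex model, roughened surfaces, and an asymmetric spin Hamiltonian,''
\emph{Phys. Rev. Lett.}, vol.~68, pp.~725--728, 1992.

\bibitem{Pauling} L.~Pauling, ``The structure and entropy of ice and of other crystals with some randomness of atomic arrangement,''
\emph{J. Amer. Chem. Soc.}, vol.~57, pp.~2680--2684, 1935.

\bibitem{Gangloff} S.~Gangloff, ``A proof that square ice entropy is $\frac32\log_2(4/3)$,'' arXiv:1902.09274, 2019.

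\end{thebibliography}

\end{document}
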